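# Privacy-Preserving Self-Adjusting Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A *self-adjusting* search tree speeds up future searches by remembering past ones. A *history independent* data structure may not remember them at all. We determine how far these two goals can be reconciled. Call a structure *weakly ε-history independent* if one snapshot of its entire memory is ε-differentially private with respect to each search, and *strongly* so if any number of snapshots is.

We construct a weakly ε-history independent binary search tree on $n$ keys that has height $O(\log n)$ and needs no predictions. If some offline tree serves a sequence with search cost $S$ and $R$ rotations, then our tree serves it with expected search cost $O(S+(R+n)\varepsilon^{-1}\log n)$. The price of $\varepsilon^{-1}\log n$ per offline rotation is optimal. The construction rests on a new technique, *vetoing*, which lets the tree abandon a path much faster than privacy allows it to learn one.

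We also show that a second breach is exponentially more expensive than the first: under strong ε-history independence, the optimal price is $n^{\Theta(1)}/\varepsilon^2$.

## 1 Introduction

A balanced binary search tree finds any of $n$ keys with $O(\log n)$ comparisons, but most workloads allow fewer. Learning-augmented search trees [13, 19] receive an estimate $f(x)$ of the frequency of each key $x$ and find it with $O(1+\log(1/f(x)))$ comparisons. Self-adjusting trees, such as the splay tree [18], learn from the searches themselves. Tango trees [5] and splay trees [4] come within factors $O(\log\log n)$ and $\tilde O(\log\log n)$, respectively, of every offline tree that knows the sequence in advance. Blum, Chawla and Kalai [3] obtain a constant factor when the online tree pays only for its searches.

Recently, Goyal, Sridhar and Zheng [10] asked what adaptive structures reveal in a data breach. They observed that splay trees expose recent queries, and they built learning-augmented dictionaries that are *history independent* [12, 15]: the memory reveals only the current contents. Their weak version withstands one breach and their strong version withstands many. They asked about the efficiency gap between the two.

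In that work, the frequency estimates count as contents and are not hidden. Yet estimates are typically computed from past searches, which are the history one wants to protect. Exact history independence cannot resolve this. Searches do not change the contents, so a history independent structure can learn nothing from them.

We therefore allow each search to change the distribution of the memory by a factor of at most $e^\varepsilon$. This is differential privacy [7] for the internal state, an idea introduced for streaming statistics by Dwork *et al.* [8] under the name *pan-privacy*. They separated one intrusion from two for counting distinct elements. Amin, Joseph and Mao [1] showed that resisting two intrusions is equivalent to sequentially interactive local privacy. Private algorithms for prediction from experts [2, 16] are also related, but they protect their outputs rather than their memory. We know of no earlier search tree that has a private memory and is competitive with changing offline trees.

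In this work, we give such a tree and show that it is optimal. Against every offline tree with search cost $S$ and $R$ rotations, its expected search cost is
$$O\!\left(S+(R+n)\,\frac{\log n}{\varepsilon}\right).$$
No privacy term grows with the length of the sequence. Beyond a constant factor and a start-up cost, privacy is paid for only when the offline tree changes. The factor $\varepsilon^{-1}\log n$ on $R$ cannot be improved, even if the factor on $S$ may grow to $(\log n)/16$. As a consequence, the tree competes with the best sequence of frequency estimates in hindsight, without being given any.

For two or more breaches, we show that a factor $c$ on $S$ forces a price of $n^{\Omega(1/c)}/\varepsilon^2$ per rotation. A price of $n^{O(1/c)}\varepsilon^{-2}\log^4 n$ suffices. Thus, once the structure has to do its own learning, the gap between weak and strong history independence is exponential.

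Our tree uses the preferred paths of Tango trees [5], a recursion on depth in the style of van Emde Boas, and resampled noisy bits like those of [8]. The analysis uses heavy children and gaps defined by offline depths, as in Chmel *et al.* [4]. The new ingredient is *vetoing*: slowly changing bits propose a path, and a few hashed bits, shared by the whole path, can reject it quickly.

The key set is fixed throughout, and we do not optimize constants. As in [3], the bound above counts searches. All other work takes expected time $O(1+\varepsilon\log^{4/3}n)$ per search, so the bound covers the total running time when $\varepsilon\le\log^{-4/3}n$.

## 2 History Independent Self-Adjusting Data Structures

Appendix A describes the computational model and states two results that we cite. The keys are $1,\dots,n$, where $n$ is sufficiently large. Logarithms are binary and $0<\varepsilon\le1$.

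A search sequence $X=x_1,\dots,x_m$ is fixed in advance. Let $\mathcal M_t(X)$ be the entire memory after $t$ searches, including all stored random seeds. Two sequences are *neighbors* if they differ in one position. Two random variables are *ε-close* if every event is at most $e^\varepsilon$ times as likely for either one as for the other.

**Definition 1 (ε-History Independence).** A structure is *weakly ε-history independent* if $\mathcal M_t(X)$ and $\mathcal M_t(X')$ are ε-close for all neighbors $X,X'$ and all $t$. It is *strongly ε-history independent* if the same holds for the tuple $(\mathcal M_0,\dots,\mathcal M_m)$.

For a binary search tree $T$, let $d_T(x)$ be the number of nodes on the path from the root to $x$. An *offline execution* for $X$ is a sequence of trees $T_1,\dots,T_m$, each obtained from the previous one by rotations at arbitrary places. We write $R$ for the total number of rotations and $S=\sum_t d_{T_t}(x_t)\ge m$ for the search cost.

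**Definition 2 (Price of a Rotation).** A structure is *$(c,\alpha)$-competitive* if its expected search cost is at most $cS+\alpha R+B$ for every sequence and every offline execution, where $B$ is independent of both. We call $\alpha$ the *price*.

### 2.1 A Lower Bound for One Breach

We first show what cannot be achieved, using a packing argument of the kind standard in differential privacy [11].

Let $h=\lfloor\frac12\log_3 n\rfloor\ge\frac14\log n$, and call a search *cheap* if it makes at most $h$ comparisons. For fixed memory and coins, at most $3^h\le\sqrt n$ keys have cheap searches. Hence, if $y$ is uniform and independent of the memory,
$$\Pr[\text{the search for } y \text{ is cheap}]\le n^{-1/2}.\tag{1}$$

**Theorem 3.** *Let $1\le c\le(\log n)/16$. Every weakly ε-history independent $(c,\alpha)$-competitive structure has $\alpha=\Omega(\varepsilon^{-1}\log n)$.*

*Proof.* The sequence consists of rounds. Each round draws a fresh uniform key $y$ and searches for it $k=\lfloor(\ln n)/(4\varepsilon)\rfloor$ times.

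Consider any one search. If the earlier searches of its round were replaced by searches for key 1, the memory would be independent of $y$. For each $y$, this replacement changes probabilities by a factor of at most $e^{k\varepsilon}\le n^{1/4}$. By (1), the search is cheap with probability at most $n^{-1/4}\le 1/2$. So a round has expected cost at least $kh/2$.

An offline execution can keep a balanced tree, rotate $y$ to the root before the round, and rotate it back afterwards. This gives $S=k$ and $R\le2\log n$ per round. Letting the number of rounds grow, we get $kh/2\le ck+2\alpha\log n$. Since $c\le h/4$, it follows that $\alpha\ge k/32$. ∎

## 3 Vetoing

We now construct the *veto tree*, which matches Theorem 3.

A natural first attempt stores, at each node of a balanced tree, a noisy bit for the direction of recent searches. A search touches $\log n$ bits, so it may overwrite each only with probability about $\varepsilon/\log n$. With constant noise, however, a constant fraction of the bits on a path are wrong, and searches still cost $\Theta(\log n)$. Lowering the noise forces slower updates and a higher price.

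Our solution keeps bits at many noise levels. The accurate ones are very slow. Being slow to trust a path turns out to be cheap, because less accurate bits serve in the meantime. Being slow to stop trusting it is expensive. We therefore guard each stretch of $2^i$ accurate bits by about $2^{i/4}$ hashed bits, any one of which can veto the stretch.

### 3.1 The Private State

Let $L=\lceil\log(n+1)\rceil$. The *reference tree* $P$ is the perfect binary tree with leaves $1,\dots,2^L$. Each internal node holds the largest leaf of its left subtree as its key. Keys above $n$ are dummies. Thus $P$ is a search tree whose leaf $x$ is the external position just left of key $x$. The *path of $x$* consists of the internal nodes of $P$ above leaf $x$.

Let $I=\lceil\log L\rceil$. For each *level* $i=0,\dots,I$, cut $P$ at the depths divisible by $2^i$. This partitions the internal nodes into *blocks*, which are perfect trees with $2^i$ layers, or possibly fewer at the bottom of $P$. Blocks of different levels are nested or disjoint.

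A *route* of a block is a way to descend from its top and out of its bottom. We write it as a vector in $\{0,1\}^{2^i}$, padded with zeros if necessary. A search for $x$ *visits* each block that its path meets, and each visit takes one route. A search makes exactly one visit at level $I$ and at most $\lceil L/2^i\rceil\le 2L/2^i$ at level $i$.

A *lazy bit* with rate $\eta\le\frac12$ and noise $\nu\le\frac12$ starts uniformly random. When it is *offered* a value $b$, it is left alone with probability $1-\eta$. Otherwise it is *overwritten*, by $b$ with probability $1-\nu$ and by $1-b$ with probability $\nu$. All coins are independent. Set
$$s_i=\big\lceil 40(i+1)2^{i/4}\big\rceil,\qquad C_0=1024\Big(1+\sum_{i\ge0}s_i^2\,2^{-i}\Big),\qquad W=\lceil C_0L/\varepsilon\rceil .$$
The series converges, so $W=\Theta(\varepsilon^{-1}\log n)$.

**Definition 4 (Veto Scheme).** Draw independent uniform vectors $a_{i,j}\in\{0,1\}^{2^i}$ for $0\le i\le I$ and $1\le j\le s_i$. Each level-$i$ block stores two kinds of lazy bits.

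- Each of its nodes has a *guide bit* with rate $4^{-i}/W$ and noise $2^{-i}/256$. A visit that passes through the node offers the direction it takes there.
- The block has $s_i$ *check bits* with rate $1/W$ and noise $1/(256s_i)$. A visit with route $\pi$ offers $a_{i,j}\cdot\pi \bmod 2$ to the $j$th.

The block's *candidate* is the route $\pi$ obtained by following its guide bits. The block *endorses* $\pi$ if, for every $j$, the $j$th check bit equals $a_{i,j}\cdot\pi\bmod2$. Otherwise it endorses nothing.

The *state* consists of all vectors and all lazy bits. The rest of the memory will be a deterministic function of the state, stored at fixed addresses.

**Lemma 5.** *The veto scheme is weakly ε-history independent.*

*Proof.* Condition on the vectors, whose distribution does not depend on the sequence. The offers are then determined by the sequence, so the lazy bits are mutually independent at any one time.

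Each value of a lazy bit always has probability at least $\nu$. An offer therefore multiplies that probability by a factor between $1-\eta\ge e^{-\eta/\nu}$ and $1+\eta/\nu\le e^{\eta/\nu}$. The sum of $\eta/\nu$ over the offers of one search is at most
$$\sum_{i=0}^{I}\left(L\cdot\frac{256\cdot 2^{-i}}{W}+\frac{2L}{2^i}\cdot\frac{256\,s_i^2}{W}\right)\le\frac{C_0L}{2W}\le\frac\varepsilon2 .$$
So the states before and after any search are $(\varepsilon/2)$-close.

If $X$ and $X'$ differ at position $t$, their states have the same distribution before time $t$, and hence are ε-close at time $t$. Each later search applies the same randomized map to both, which preserves closeness. ∎

### 3.2 From the State to a Search Tree

Let $v$ be an internal node of $P$. Let $i$ be the highest level at which the block containing $v$ endorses a route through $v$. The *rank* of $v$ is $r(v)=i+1$, and its *preferred child* is the one that this route takes. If there is no such level, then $r(v)=0$ and the left child is preferred. The *weight* of $v$ is $64^{-r(v)}$.

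Preferred edges partition the internal nodes into paths. Cut each path from the top into *chunks*, closing a chunk as soon as its weight reaches 1. Every chunk has weight less than 2. Every chunk except the last of its path has weight at least 1.

A chunk of $k$ nodes has $k+1$ outgoing edges: the non-preferred edge of each node, and the preferred edge of its last node. Give each non-preferred edge the weight of its node, and give the preferred edge weight 1. Rearrange the keys of the chunk into the tree of Fact A, with these weights on the external positions and weight 0 on the keys. Doing this for every chunk turns $P$ into another search tree on the same keys, the *veto tree*.

To serve a search, we find $x$ in the veto tree, make the offers of Definition 4, and bring the tree up to date. A node on the path of $x$ is a *turn* if the path continues to its non-preferred child.

**Lemma 6.** *A search for $x$ costs at most*
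$$4+4\sum_{v\text{ on the path of }x}64^{-r(v)}+10\sum_{v\text{ a turn}}r(v).\tag{2}$$
*In every state, this is $O(\log n)$.*

*Proof.* In any search tree, key $x$ lies above the external position just left of it. So it suffices to count the keys above leaf $x$, chunk by chunk. The outgoing edges of a chunk have total weight less than 3.

By Fact A, leaving a chunk at a turn $v$ costs at most $4+6r(v)\le 4\cdot64^{-r(v)}+10r(v)$. Leaving through the preferred edge costs at most 4. In that case the whole chunk lies on the path of $x$, and it has weight at least 1 unless the edge leads to leaf $x$. This proves (2).

The first sum is at most $L$. A turn of rank $i+1$ is the point where the path leaves the endorsed route of a level-$i$ block, so each level-$i$ visit has at most one. The second sum is therefore at most $\sum_i (i+1)2L/2^i\le 8L$. ∎

**Lemma 7.** *The veto tree occupies $O(n)$ words. Updating it after a search takes expected time $O(1+\varepsilon\log^{4/3}n)$, rotations included.*

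*Proof.* We have $\sum_{i\le I}s_i=O(L^{1/4}\log L)$. So the state, the endorsed routes, the ranks and the pointers take $O(L)$ bits per node.

Suppose that one bit of a level-$i$ block is overwritten. Its endorsement can be recomputed in time $O(2^is_i)=O(2^iL)$. Ranks and preferences change only on the old and new endorsed routes, which have at most $2^{i+1}$ nodes.

We process these nodes one at a time. The new rank of $v$ is found from the stored routes in time $O(L)$. The change affects only the preferred path through $v$ and the one that starts at its other child. These form a connected part of the veto tree with at most $2L$ nodes. By Fact A, we can rebuild it in $O(L)$ time and with $O(L)$ rotations. So the overwrite costs $O(2^iL)$ in total.

A search overwrites $O(\varepsilon s_i/2^i)$ bits of level $i$ in expectation. The expected work is thus $O(\varepsilon L\sum_i s_i)=O(\varepsilon L^{4/3})$.

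Finally, the probability that a search overwrites anything is $O(\varepsilon)$ and is the same for all keys. We toss one coin for this event. Only if it occurs do we sample the $O(L\log L)$ individual coins, conditioned on it. ∎

## 4 Labeling: Obtaining the Optimal Price

Fix a sequence and an offline execution. We will label each block with the route that the offline tree clearly favors, if there is one. Labels change rarely and most visits follow them, and we charge the cost of the veto tree to the exceptions.

Hang the dummy keys $n+1,\dots,2^L$ as a fixed subtree at the rightmost external position of every offline tree. This changes neither $S$ nor $R$.

### 4.1 Labels from an Offline Tree

Let $T$ be an offline tree. Identify each node $v$ of $P$ with the interval of leaves below it, viewed as keys of $T$. This interval has a unique shallowest key $\operatorname{top}(v)$, which is an ancestor in $T$ of all the others. Write $\mu(v)=d_T(\operatorname{top}(v))$.

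The *heavy* child of an internal node $v$ is the one containing $\operatorname{top}(v)$, and the other child is *light*. The *gap* of $v$ is
$$g(v)=\mu(\text{light child of }v)-\mu(v)\ge1 .$$
The nodes with a given top form a path of heavy edges. Hence distinct light children have distinct tops.

Gaps telescope along the path of $x$:
$$\sum_{v:\text{ the path of }x\text{ takes the light child of }v}g(v)=d_T(x)-1.\tag{3}$$

The *label* of a level-$i$ block is the route that follows heavy children, provided that every node on this route has gap greater than $i/8$. Otherwise the label is $\bot$. A visit is *irregular* if its route is not the label.

**Lemma 8.** *At level $i$, a search for $x$ makes at most $3\cdot2^{i/8}d_T(x)$ irregular visits. A rotation of $T$ changes at most $16\cdot2^{i/8}$ labels of level $i$.*

*Proof.* An irregular visit either takes a light child, or takes the heavy child of a node with gap at most $i/8$. By (3), the path of $x$ takes fewer than $d_T(x)$ light children. So its heavy steps form at most $d_T(x)$ runs.

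The nodes of one run have a common top $y$. The tops of their light children are distinct descendants of $y$ in $T$, at distances equal to the gaps. Fewer than $2^{1+i/8}$ of these distances are at most $i/8$. This proves the first claim.

For the second claim, let $\gamma(v)=\mu(\text{right child})-\mu(\text{left child})$, so that $g(v)=|\gamma(v)|$. The *type* of $v$ records whether $\gamma(v)>i/8$, $\gamma(v)<-i/8$, or neither. A label is determined by the types in its block, so it suffices to count the nodes whose type changes.

Let the rotation involve keys $p$ and $q$. Let $Z$ be the interval of keys in the rotated subtree, and let $D$ be the value of $d_T$ at its root. Depths outside $Z$ do not change. Depths inside $Z$ change by at most 1, and they change uniformly within each of the three subtrees hanging from $p$ and $q$. The keys adjacent to $Z$ are ancestors of all of $Z$.

Suppose that the type of $v$ changes. All quantities below refer to the tree before the rotation.

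1. Since $\gamma(v)$ changes by at most 2, we have $g(v)\le i/8+2$.
2. The light child of $v$ lies inside $Z$. Indeed, the value $\mu$ changes for some child. That child lies inside $Z$, since any other interval either misses $Z$ or contains a key adjacent to $Z$. If its sibling does not lie inside $Z$, then the sibling contains a key adjacent to $Z$ and is heavy.
3. Since $\gamma(v)$ changes, $v$ does not lie within one of the three hanging subtrees. So it contains $p$, $q$, or a key adjacent to $Z$, and $\mu(v)\le D+1$.

Thus the top of the light child of $v$ is a key of $Z$ with $d_T\le D+3+i/8$. There are fewer than $2^{4+i/8}$ such keys, and distinct nodes $v$ give distinct keys. ∎

From now on, a visit by search $t$ uses the label given by $T_t$. Divide the visits to each block, in time order, into *phases*, which are maximal runs with the same label. Let $A_i$ be the total number of irregular visits at level $i$, and let $Q_i$ be the total number of phases. Each level has fewer than $2^L\le 2n$ blocks, so Lemma 8 gives
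$$A_i+WQ_i=O(2^{i/8}K),\qquad\text{where } K=S+(R+n)W.\tag{4}$$

### 4.2 The Behavior of One Block

Fix a level-$i$ block whose successive visits take routes $\pi_1,\pi_2,\dots$. For a rate $\eta$, define the discounted frequency
$$p^\eta_k(\pi)=\sum_{j<k:\ \pi_j=\pi}\eta(1-\eta)^{k-1-j}.$$
These values sum to at most 1 over all routes. Write $p_k$ for rate $1/W$ and $p'_k$ for rate $4^{-i}/W$. Let $\tau_i=2^{-i/4}/4$, and note that $\tau_iW\ge1$.

The *staleness* of visit $k$ is
$$u_k=s_i\big(1-p_k(\pi_k)\big)+2^i\big(1-p'_k(\pi_k)\big).$$
The visit is a *surprise* if some route $\pi$, which is neither $\pi_k$ nor the label, has $p_k(\pi)\ge1-\tau_i$. We call $\pi$ its *witness*. Staleness and surprises do not depend on the structure's coins.

The next two notions do. Visit $k$ is a *hit* if the block endorses $\pi_k$ just before it. It is *misled* if the block endorses a route that is neither $\pi_k$ nor the label.

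**Lemma 9.** *Visit $k$ fails to be a hit with probability at most $u_k+1/128$. If it is not a surprise, it is misled with probability at most $e^{-5(i+1)}$.*

*Proof.* A check bit was last overwritten by a visit with route $\pi_k$ with probability $p_k(\pi_k)$. For a guide bit on $\pi_k$, the corresponding probability is at least $p'_k(\pi_k)$, since visits that avoid its node cannot overwrite it.

If all these bits were last overwritten by such visits, and none was flipped by noise, then the visit is a hit. The noise probabilities sum to at most $1/256+1/256$. A union bound gives the first claim.

For the second claim, condition on the guide bits, which are independent of the check bits and the vectors. This fixes the candidate $\pi$. We may assume that $\pi$ is neither $\pi_k$ nor the label, so $p_k(\pi)<1-\tau_i$.

If the $j$th check bit was never overwritten, it agrees with $\pi$ with probability $1/2$. The same holds if it was last overwritten by a route $\pi'\ne\pi$, because $a_{i,j}\cdot(\pi-\pi')\bmod 2$ is uniform. So it agrees with probability at most $(1+p_k(\pi))/2\le1-\tau_i/2$. Different check bits use independent vectors and coins. Hence all agree with probability at most $e^{-s_i\tau_i/2}\le e^{-5(i+1)}$. ∎

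**Lemma 10.** *A phase with $a$ irregular visits has total staleness at most $(s_i+2^i)(2a+4^iW)$. It contains at most $4\tau_i(W+8a)$ surprises.*

*Proof.* Suppose that visit $k$ is regular and is preceded by $\ell$ visits of its phase. All regular visits of the phase take the same route, so
$$1-p^\eta_k(\pi_k)\le(1-\eta)^\ell+\sum_{\substack{j<k\text{ irregular}\\ \text{and in the phase}}}\eta(1-\eta)^{k-1-j}.$$
Summed over the regular visits, this is at most $1/\eta+a$. The irregular visits add at most $a$. Both rates satisfy $1/\eta\le4^iW$, which gives the first claim.

For the second claim, we use $(1-1/W)^{W-1}>1/3$. Each of the $W$ visits preceding $k$ contributes more than $1/(3W)$ to the value $p_k$ of its own route. Therefore:

> (∗) If $p_k(\pi)\ge1-\tau_i$, then at most $3\tau_iW$ of the $W$ visits preceding $k$ take a route other than $\pi$.

Cut the phase into windows of $W$ visits, the last possibly shorter. If a surprise has witness $\pi$, then $p_{k'}(\pi)>\frac13\cdot\frac34\ge\tau_i$ for all later $k'$ in its window. So all surprises in a window have the same witness, and none of them takes it. Applying (∗) to the last one shows that the window has at most $1+3\tau_iW\le4\tau_iW$ surprises.

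Now suppose that a window other than the first contains a surprise. By (∗), at least $W/4$ visits in this window and the previous one take the witness, and these visits are irregular. Each irregular visit is counted for at most two windows, so there are at most $8a/W$ such windows. The total number of surprises is at most $4\tau_iW(1+8a/W)$. ∎

Lemma 10 expresses the asymmetry behind vetoing. After its label changes, a block may need about $4^iW$ visits to endorse the new route. It is likely to be misled for only $O(2^{-i/4}W)$ of them, apart from a charge to irregular visits.

### 4.3 Summing over the Levels

We can now prove our main result.

**Theorem 11.** *The veto tree is weakly ε-history independent, occupies $O(n)$ words, and always has height $O(\log n)$. For every sequence and every offline execution, its expected search cost is*
$$O\!\left(S+(R+n)\,\frac{\log n}{\varepsilon}\right).$$
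*All other work takes expected time $O(1+\varepsilon\log^{4/3}n)$ per search.*

*Proof.* By Lemmas 5, 6 and 7, it remains to show that the expected search cost is $O(K)$.

Call a visit *exposed* if the same search has no hit in any higher-level block containing the visited block. Over the whole sequence, let $E_i$ be the expected number of exposed visits at level $i$, and let $M_i$ be the expected number that are both exposed and misled. Put $\Sigma=\sum_i32^{-i}E_i$.

*The first sum in (2).* If a node on the path has rank $i+1$, then its level-$i$ visit is exposed, since a higher hit would give it a higher rank. If it has rank 0, its level-0 visit is exposed. Charge the node to that visit. A level-$i$ visit is charged for at most $2^i$ nodes, each of weight at most $64^{-i}$. So the first sum has expected total at most $\Sigma$.

*The second sum in (2).* Let $v$ be a turn of rank $i+1$. Its level-$i$ block endorses a route that the search leaves at $v$.

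If this route is the label, then the search takes the light child of $v$ and $g(v)>i/8$. Hence $r(v)\le8g(v)$, and by (3) such turns contribute at most $8S$ in total. Otherwise the visit is exposed and misled, and $v$ is its only turn of rank $i+1$. The expected search cost is therefore
$$O\Big(S+\Sigma+\sum_i(i+1)M_i\Big).\tag{5}$$

*The recursion.* Let $U_i$ be the total staleness at level $i$, and let $Y_i$ be the number of surprises. Since $s_i=O(2^i)$, Lemma 10 and (4) give
$$U_i=O(2^{25i/8}K),\qquad Y_i=O(2^{-i/8}K).$$

Whether a level-$i$ visit is exposed depends only on the bits and vectors of higher levels. It is therefore independent of whether the visit is a hit or is misled. A level-$i$ visit contains at most two visits of level $i-1$, and they are exposed only if it is exposed and is not a hit. Lemma 9 now yields
$$E_I=m,\qquad E_{i-1}\le2\Big(\frac{E_i}{128}+U_i\Big),\qquad M_i\le e^{-5(i+1)}E_i+Y_i .$$

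Multiply the middle inequality by $32^{-(i-1)}$ and sum over $1\le i\le I$. This gives
$$\Sigma\le m+\frac\Sigma2+64\sum_i32^{-i}U_i .$$
Since $25/8<5$, we conclude that $\Sigma=O(K)$. Finally, $(i+1)e^{-5(i+1)}\le32^{-i}$, so
$$\sum_i(i+1)M_i\le\Sigma+\sum_i(i+1)Y_i=O(K).$$
Substituting into (5) completes the proof. ∎

Theorems 3 and 11 show that the optimal price is $\Theta(\varepsilon^{-1}\log n)$ for every $c$ between a large constant and $(\log n)/16$. At $c=\log n+1$, a static balanced tree already has price 0.

To count all work for every ε, run the tree with parameter $\min\{\varepsilon,\log^{-4/3}n\}$. Its expected total time is then $O(S+(R+n)(\varepsilon^{-1}\log n+\log^{7/3}n))$.

We also obtain the consistency and robustness of a learning-augmented tree, summed over the sequence, for estimates that the structure never sees.

**Corollary 12.** *Let $f_1,\dots,f_m$ be nonnegative vectors indexed by the keys, each with sum at most 1. Let $\Delta$ be the total number of entries that change between consecutive vectors. The expected search cost of the veto tree is*
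$$O\Big(\sum_t\Big(1+\min\Big\{\log\frac1{f_t(x_t)},\ \log n\Big\}\Big)+(\Delta\log n+n)\frac{\log n}{\varepsilon}\Big).$$

*Proof.* Threshold the estimates, as in [10], by giving $x$ the weight $1+\lfloor nf_t(x)\rfloor$ at time $t$. These weights sum to at most $2n$. Take the weighted treap of Fact B as the offline execution. Its expected search cost is of the order of the sum above, and it makes $O(\Delta\log n)$ rotations in expectation. Apply Theorem 11 and average over the treap's coins. ∎

## 5 The Price of Strong History Independence

We now allow a second breach. As Amin, Joseph and Mao [1] observed, snapshots just before and just after an operation force that operation to be locally private. We combine this with a divergence bound in the manner of Duchi, Jordan and Wainwright [6].

**Theorem 13.** *Let $1\le c\le(\log n)/16$. Every strongly ε-history independent $(c,\alpha)$-competitive structure has*
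$$\alpha=\Omega\big(n^{1/(16c)}\,\varepsilon^{-2}\log n\big).$$
*This holds even if only pairs of snapshots must be ε-close.*

*Proof.* Fix a memory that is reachable at time $t-1$, and let $\kappa_x$ be the distribution of the next memory after a search for $x$. Privacy of the pair $(\mathcal M_{t-1},\mathcal M_t)$ gives $\kappa_x\le e^\varepsilon\kappa_{x'}$ pointwise, for all $x,x'$.

Let $h$ be as in Section 2.1, and set
$$k=2^{\lfloor h/(4c)\rfloor}-1\ge \tfrac14n^{1/(16c)},\qquad N=\Big\lfloor\frac{k^2\ln n}{32\varepsilon^2}\Big\rfloor .$$
Each round draws independent uniform keys $y_1,\dots,y_k$. It then makes $N$ searches, each for $y_j$ with a fresh uniform index $j$.

Fix $j$, and compare this process with the one in which searches of this round for $y_j$ are replaced by searches for key 1. Given the keys and the current memory, the next memory is an average of $k$ distributions $\kappa_x$, and the two processes differ in one term. Their pointwise ratio is thus within $(e^\varepsilon-1)/k\le2\varepsilon/k$ of 1. So their Kullback–Leibler divergence, being at most their $\chi^2$-divergence, is at most $4\varepsilon^2/k^2$.

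By the chain rule, before any search of the round, the two joint distributions of $y_j$ and the memory have divergence at most $4N\varepsilon^2/k^2\le(\ln n)/8$. In the second process, $y_j$ is independent of the memory, so (1) applies.

Let $q$ be the probability that a search for $y_j$ is cheap in the first process. Data processing gives $q\ln\sqrt n-\ln2\le(\ln n)/8$, and hence $q\le1/2$. A round therefore has expected cost at least $Nh/2$.

In a balanced tree, the search paths of $y_1,\dots,y_k$ have $O(k\log n)$ nodes. So $O(k\log n)$ rotations bring these keys into the top $\lfloor h/(4c)\rfloor$ layers and restore the tree after the round. This execution has $cS\le Nh/4$ per round. Letting the number of rounds grow, we get $Nh/4\le\alpha\cdot O(k\log n)$. Thus $\alpha=\Omega(N/k)$. ∎

For the upper bound, it is enough to count searches by coordinatewise randomized response, as in [9], and to restart periodically. Here we bound only the search cost.

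**Theorem 14.** *For every $c\ge1$, there is a strongly ε-history independent search tree of height $O(\log n)$ that is $\big(O(c),\,O(n^{2/c}\varepsilon^{-2}\log^4n)\big)$-competitive.*

*Proof.* Let $k=n^{1/c}$, $\tau=1/(kL)$ and $N=\lceil64L/(\tau\varepsilon)^2\rceil$. Divide time into epochs of $N$ searches. Each key $y$ has a counter $z_y$, reset to 0 when an epoch begins. A search for $x$ adds an independent random sign to every counter, with mean $\varepsilon/4$ for $z_x$ and mean 0 for the others.

Give $y$ the weight
$$w_y=\frac1n+\frac{\max\{0,\ 4z_y/\varepsilon-\tau N\}}{N}.$$
Use the tree of Fact A for these key weights if they sum to at most 2, and a fixed balanced tree otherwise. The height is always $O(L)$.

Changing a search changes the probability of its sign vector by a factor of at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$. All snapshots are functions of the sign vectors, so the structure is strongly ε-history independent.

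Call an epoch *accurate* if, at all times and for all $y$, the value $4z_y/\varepsilon$ is within $\tau N$ of the number of searches for $y$ so far in the epoch. By Hoeffding's maximal inequality, an epoch is inaccurate with probability at most $2n\exp(-\tau^2\varepsilon^2N/32)\le2/n$. Inaccuracy thus adds $O(N)$ to the expected cost of an epoch. The epochs containing an offline rotation, together with the last epoch, cost $O((R+1)NL)$.

Consider a full accurate epoch in which the offline tree is a fixed tree $T$, with search cost $S'\ge N$. Let $m_y$ be the number of searches for $y$ in it. Accuracy implies that the weights sum to at most 2.

The first $\lceil4\tau N\rceil$ searches for each key cost $O(L)$ each. Fewer than $k$ keys have $d_T(y)\le\log k$, and they contribute $O(k\tau NL)=O(N)$. For every other key, $L=O(c\,d_T(y))$.

A search for $y$ that follows $j\ge4\tau N$ earlier ones finds $w_y\ge j/(2N)$, so it costs $O(1+\log(N/j))$. These searches cost $O(\sum_y m_y(1+\log(N/m_y)))$ in total. Since $\log z\le z$,
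$$m_y\log(N/m_y)\le2m_yd_T(y)+N4^{-d_T(y)}.$$
Also $\sum_y4^{-d_T(y)}\le1$, so the total is $O(S')$.

The epoch therefore costs $O(cS')$. Summing over the epochs gives expected cost $O(cS+(R+1)NL)$, and $NL=O(n^{2/c}\varepsilon^{-2}\log^4n)$. ∎

Thus, for every sufficiently large constant $c$, the optimal price is $\Theta(\varepsilon^{-1}\log n)$ against one breach and $n^{\Theta(1/c)}/\varepsilon^2$ against two.

## 6 Conclusion

A search tree can learn from its own searches, follow a changing workload, and still protect each search from an attacker who copies its entire memory. We determined the optimal price of this protection, and showed that it grows exponentially if the attacker can return.

Three questions remain. First, can the update time be absorbed into the bound of Theorem 11 when ε is constant? Second, can vetoing support insertions and deletions, perhaps by replacing $P$ with a history independent tree? Third, what is the exact exponent between Theorems 13 and 14?

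## A The Model and Cited Results

The memory of a structure is a finite bit string. To serve a search, the structure makes three-way comparisons until it has identified the key. Their number is the search cost. It then moves to a new memory. Both steps may depend on the old memory, the time, the comparison outcomes and fresh coins. The lower bounds assume nothing else, so they also cover structures that are not trees.

As is standard in pan-privacy [1, 8], breaches occur between operations, and scratch space and used coins are erased at the end of each operation. Running times are for a RAM with $\Theta(\log n)$-bit words that can toss a coin of prescribed bias in constant time. We use the elementary fact that any two search trees on the same $k$ keys are at most $2k$ rotations apart.

**Fact A (Mehlhorn [14]).** Suppose that $k$ sorted keys and their $k+1$ external positions have nonnegative weights with sum $w^*$. One can deterministically build, in $O(k)$ time, a search tree $T$ with two properties. A key $x$ of weight $w>0$ has $d_T(x)\le1+\log(w^*/w)$. An external position of weight $w>0$ has at most $2+\log(w^*/w)$ keys above it.

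**Fact B (Seidel and Aragon [17]).** In a weighted treap with positive integer weights of sum $w^*$, a key of weight $w$ has expected depth $O(1+\log(w^*/w))$. Changing its weight to $w'$ takes $O(1+|\log(w'/w)|)$ rotations in expectation.
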